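# A Short Proof of the Convergence Theorem for Dualistic Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a connected $\nabla$–autoparallel submanifold of a dually flat manifold, the gradient flow of the $\nabla$–divergence converges to a unique stationary point along a dual geodesic, provided that it exists for all positive time and has a stationary point. We give a short direct proof of this theorem of Fujiwara and Amari. The two provisos, tacit in the original, are necessary. They are also shown to hold on every affine section of a convex domain with a steep potential.

*Keywords*: information geometry, gradient flow, autoparallel submanifold

## 1 Introduction

Many optimization methods have continuous versions which become straight lines in suitable coordinates. The trajectories related to Karmarkar's algorithm [1] are a well-known instance (Bayer and Lagarias [2]). Gradient systems on Gaussian and multinomial families (Nakamura [3]) are another, and information geometry (Amari [4]) supplies a common language for both.

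Fujiwara and Amari [5, Theorem 2] stated the general principle. On a $\nabla$–autoparallel submanifold $N$ of a dually flat manifold $M$, the gradient flow of the divergence from a point $q\in M$ runs along a dual geodesic to a stationary point which does not depend on the initial point. The case $N=M$ is their Theorem 1, and is a brief computation. They reduce the general case to it in four steps: projecting $q$ onto $N$ by the Pythagorean theorem, showing that $N$ is flat, constructing dual potentials on $N$, and identifying the divergences of $N$ and $M$.

Several other works are close to this theorem. Alvarez, Bolte and Brahic [6] treat general objectives on affine sections of a convex domain with a Legendre potential, using normal cones and Lyapunov functionals. The geodesic property has been studied further by Felice and Ay [7] and by Bravetti *et al.* [8]. It also follows from the expression of $\nabla^*\mathrm{grad}\,f$ by the $\nabla$–Hessian of $f$ (Elshiaty and Petra [9, Proposition 3.3]), which is a local statement and does not give convergence. The link between the natural gradient of a divergence and Newton's method is discussed by Zhou *et al.* [10]. In another field, the continuous Newton flow is a classical tool for global inversion, going back to Ważewski [11]; see De Marco *et al.* [12, Section 2], who relate its basins of attraction to star-shaped images.

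In this paper, the theorem is proved directly on $N$ by following the first derivatives of the divergence, which decay exactly like $e^{-t}$. Differentiating this law gives the geodesic equation, and applying it to a path gives convergence and uniqueness. None of the four steps above is needed, nor is any convexity or Lyapunov argument. The decay law is not new: it is a form of [5, Eq. (6.1)], obtained there after the reduction, and of [6, Eq. (17)]. The convergence step is an instance of the principle in [12], for which we give a direct argument of a few lines. Our contribution is the resulting proof, which is the simplest complete one known to us.

Read literally, the statement in [5] is false, since a trajectory may leave $N$ and a stationary point may fail to exist (section 5.1). We take $N$ connected and assume only that these two failures do not occur. The conclusion implies all three assumptions, so every case in which the original statement is true is covered. Section 4 verifies the assumptions for affine sections of a convex domain with a steep potential.

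## 2 Dualistic geometry

We use the setting and the notation of [5]. Let $M$ be a connected dually flat manifold with structure $(g,\nabla,\nabla^*)$, so that

$$A\,g(B|C)=g(\nabla_AB|C)+g(B|\nabla^*_AC). \tag{2.1}$$

As in [5], $M$ carries global dual affine coordinates $\theta,\eta$ and potentials $\psi,\phi$, with

$$\eta_i=\partial_i\psi,\qquad g_{ij}=\partial_i\partial_j\psi,\qquad \psi+\phi=\theta\cdot\eta,$$

where $\partial_i=\partial/\partial\theta^i$. Fix $q\in M$ and put

$$U(p)=D(q\parallel p)=\psi(\theta(p))+\phi(\eta(q))-\theta(p)\cdot\eta(q).$$

Since $U-\psi$ is affine in $\theta$,

$$\partial_i\partial_jU=g_{ij}. \tag{2.2}$$

For a submanifold $N$, the induced connection $\tilde\nabla^*$ is the orthogonal projection of $\nabla^*$ onto $T(N)$. The gradient flow of $U$ for the induced metric, which is Eq. (4.1) of [5], is defined by

$$g(B|\dot p)=-BU\qquad\text{for all } B\in T_p(N). \tag{2.3}$$

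The submanifold is $\nabla$–*autoparallel* if $\nabla$ restricts to a connection on it. In that case $\nabla$–parallel transport along curves in $N$ preserves $T(N)$, and this transport leaves the $\theta$–components of a vector unchanged. Hence, if $N$ is also connected and of dimension $n$, there are vector fields $A_1,\dots,A_n$ with constant $\theta$–components which form a basis of $T_p(N)$ at every $p\in N$. They satisfy $\nabla A_a=0$.

## 3 Dynamics on an Autoparallel Submanifold

**Theorem 1** *Let $N$ be a connected $\nabla$–autoparallel submanifold of $M$.*

*(i) Every trajectory of (2.3) is a $\tilde\nabla^*$–geodesic with affine parameter $s=1-e^{-t}$.*

*(ii) Suppose that*

- *(a) every trajectory exists for all $t\ge0$, and*
- *(b) there is a stationary point $p^*\in N$.*

*Then $p^*$ is the only stationary point, and every trajectory converges to it. The geodesic in (i) extends to $s=1$ and reaches $p^*$ there.*

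**Proof** Define $y:N\to\mathbf R^n$ by $y_a=A_aU$. Because $A_a$ has constant components, (2.2) gives

$$By_a=g(A_a|B)\qquad (B\in T(N)). \tag{3.1}$$

Thus (2.3), tested on the basis $A_a$, reads $\dot y=-y$. The stationary points are the zeros of $y$, and the trajectories are the curves $p_t$ with

$$y(p_t)=e^{-t}y(p_0)=(1-s)\,y(p_0). \tag{3.2}$$

(i) Write $p'=dp/ds$. By (3.2), (3.1), (2.1) and $\nabla A_a=0$,

$$0=\frac{d^2y_a}{ds^2}=\frac{d}{ds}\,g(A_a|p')=g(A_a|\nabla^*_{p'}p').$$

The $A_a$ span $T(N)$, so $\tilde\nabla^*_{p'}p'=0$.

(ii) By (3.1), $dy$ is invertible. Hence $y$ maps some compact neighborhood $W$ of $p^*$ in $N$ diffeomorphically onto a ball $|y|\le\varepsilon$, with $|y|=\varepsilon$ on $\partial W$.

Join $p^*$ to a given point $p_0$ by a path $C$ in $N$. By (a), the flow at time $t$ carries $C$ to a path from $p^*$ to $p_t$. On this new path, (3.2) gives

$$|y|\le e^{-t}\max_C|y|<\varepsilon$$

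for all large $t$. The path starts in $W$ and cannot meet $\partial W$, so $p_t\in W$. Therefore

$$p_t=(y|_W)^{-1}\big((1-s)\,y(p_0)\big)\longrightarrow p^*.$$

This formula continues the curve smoothly through $s=1$, where the geodesic equation persists by continuity. Finally, a stationary $p_0$ does not move, so it equals $p^*$. □

Conversely, if all trajectories converge to one stationary point as $t\to\infty$, then (a) and (b) hold and $N$ is connected. The hypotheses of (ii) are therefore equivalent to its conclusion. Note also that

$$\frac{d}{dt}U(p_t)=-g(\dot p|\dot p)\le0. \tag{3.3}$$

So $p^*$ minimizes $U$ on $N$, and it is the projection of $q$ from which the proof in [5] starts.

The unconstrained theorem of [5] takes the following form.

**Corollary 2** *For $N=M$, the flow converges from every initial point to $q$ along a $\nabla^*$–geodesic if and only if $\eta(M)$ is star-shaped about $\eta(q)$.*

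**Proof** With $A_i=\partial_i$ we have $y=\eta-\eta(q)$, so (b) holds with $p^*=q$. By (3.2), condition (a) says that each segment from $\eta(p_0)$ to $\eta(q)$ lies in $\eta(M)$. □

## 4 Existence of the Flow and of the Stationary Point

In this section, (a) and (b) are derived from the usual global hypothesis on the potential. Identify $M$ with the open set $\Theta=\theta(M)$, and let a prime now denote the Euclidean gradient in $\theta$. The potential $\psi$ is *steep* if $|\psi'(x)|\to\infty$ whenever $x\in\Theta$ tends to a boundary point of $\Theta$. This is automatic when $\Theta$ is the whole space. The use of steepness as a barrier follows [6, Theorem 4.1], but here (3.2) gives an explicit bound.

**Theorem 3** *Let $\Theta$ be convex and $\psi$ steep, and let $N=\Theta\cap L$ for an affine subspace $L$ meeting $\Theta$. Then (a) and (b) hold for every $q\in M$. Consequently, the flow converges to a unique stationary point along a $\tilde\nabla^*$–geodesic.*

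**Proof** The set $N$ is convex and $\nabla$–autoparallel. The function $U$ is strictly convex, with minimum $0$ at $\theta(q)$. Let $x$ be the position at any time $t\ge0$ of the trajectory starting at $x_0$. By (3.3), $U(x)\le U(x_0)$.

First, $x$ stays bounded. Indeed, $U\ge\delta>0$ on a small sphere of radius $\rho$ about $\theta(q)$, so convexity gives $U(x)\ge\delta|x-\theta(q)|/\rho$ outside this sphere.

Next, $U'(x)$ stays bounded. Since $x-x_0$ is a linear combination of the $A_a$, (3.2) and convexity give

$$U'(x)\cdot(x-x_0)=e^{-t}\,U'(x_0)\cdot(x-x_0)\le e^{-t}\{U(x)-U(x_0)\}\le0.$$

Take a closed ball $K\subset\Theta$ with center $x_0$ and radius $r>0$. For every $z\in K$,

$$U'(x)\cdot(z-x_0)\le U'(x)\cdot(z-x)\le U(z)-U(x)\le\max_KU.$$

Hence $|U'(x)|\le r^{-1}\max_KU$.

As $U'=\psi'-\eta(q)$, steepness prevents the trajectory from accumulating at $\partial\Theta$. It therefore remains in a compact subset of $N$, which proves (a). It has an accumulation point in $N$ as $t\to\infty$, and $y$ vanishes there by (3.2), which proves (b). □

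## 5 Examples

### 5.1 Failure of the hypotheses

Take $\psi=|\theta|^2/2$ on an open subset of the plane. Then $\eta=\theta$, and $U$ is half the squared Euclidean distance from $q$.

Let $M=\{\theta^1+\theta^2>0\}$, $N=M\cap\{\theta^2=0\}$ and $q=(0,1)$. The flow is $\dot\theta^1=-\theta^1$ on the half-line $\theta^1>0$. Here (a) holds and (b) fails, although both coordinate domains of $M$ are convex and $N$ is closed in $M$.

Let $M=N$ be the plane without the origin, and $q=(1,0)$. The trajectory from $(-1,0)$ runs into the puncture at $t=\log2$. Here (b) holds and (a) fails.

Let $M$ be the whole plane and $N$ a pair of parallel lines. Then (a) and (b) hold, but each line has its own stationary point.

### 5.2 Exponential and mixture families

Let $M$ consist of the positive probability vectors $(p_0,\dots,p_d)$, with the Fisher metric. The exponential coordinates $\log(p_i/p_0)$ fill $\mathbf R^d$, so the exponential potential is steep.

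The mixture coordinates $(p_1,\dots,p_d)$ fill an open simplex, and their potential $\sum_{j=0}^d p_j\log p_j$ has partial derivatives $\log(p_i/p_0)$. On approaching a boundary point, some ratio $p_j/p_k$ tends to $0$, so this potential is steep too.

Theorem 3 thus applies to either connection, for every positive $q$. Write $\mathrm{KL}$ for the Kullback–Leibler information. On an affine section in the exponential coordinates, the flow of $\mathrm{KL}(q,\cdot)$ converges along an induced $m$–geodesic. On an affine section in the mixture coordinates, the flow of $\mathrm{KL}(\cdot,q)$ converges along an induced $e$–geodesic.

## 6 Other Related Topics

The Hamiltonian description in [5, Theorem 5], which extends that of [3], also follows from $\dot y=-y$. It requires neither (a) nor (b).

**Corollary 4** *Let $N$ be connected, $\nabla$–autoparallel and of dimension $2k$. On the open set where $y_1y_3\cdots y_{2k-1}\ne0$, the flow is a completely integrable Hamiltonian system with*

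$$Q_i=y_{2i},\qquad P^i=-1/y_{2i-1},\qquad \mathcal H=-\sum_{i=1}^kQ_iP^i.$$

**Proof** By (3.1), $(Q,P)$ are local coordinates. The equation $\dot y=-y$ becomes

$$\dot Q_i=-Q_i=\frac{\partial\mathcal H}{\partial P^i},\qquad \dot P^i=P^i=-\frac{\partial\mathcal H}{\partial Q_i}.$$

Each of the $k$ terms $-Q_iP^i$ is conserved. They are in involution because they involve different canonical pairs, and they are independent because no $P^i$ vanishes. □

## 7 Conclusions

On a connected $\nabla$–autoparallel submanifold, the derivatives of the divergence along a parallel frame satisfy $\dot y=-y$. This one equation gives the geodesic property and, where the canonical variables are defined, the Hamiltonian description. It gives convergence to a unique point exactly when the flow exists for all positive time and has a stationary point. Both conditions hold on affine sections of a convex domain with a steep potential.

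## References

[1] N. Karmarkar, "A new polynomial-time algorithm for linear programming," Combinatorica **4** (1984) 373.

[2] D. A. Bayer and J. C. Lagarias, "The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories," Trans. Amer. Math. Soc. **314** (1989) 527.

[3] Y. Nakamura, "Completely integrable gradient systems on the manifolds of Gaussian and multinomial distributions," Japan J. Indust. Appl. Math. **10** (1993) 179.

[4] S. Amari, *Differential-Geometrical Methods in Statistics*, Lec. Notes in Statist. **28** (Springer, Berlin, 1985).

[5] A. Fujiwara and S. Amari, "Dualistic dynamical systems in the framework of information geometry," METR **93-17**, Univ. Tokyo (1993). Journal version: "Gradient systems in view of information geometry," Physica D **80** (1995) 317. Theorem and equation numbers refer to the report.

[6] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," SIAM J. Control Optim. **43** (2004) 477. Theorem and equation numbers refer to arXiv:1811.10331.

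[7] D. Felice and N. Ay, "Dynamical systems induced by canonical divergence in dually flat manifolds," arXiv:1812.04461 (2018).

[8] A. Bravetti, M. Á. García Ariza, and J. R. Romero-Arias, "Gradient systems and asymmetric relaxations in view of Riemannian geometry," arXiv:2604.00192 (2026).

[9] Y. Elshiaty and S. Petra, "On relative smoothness in dually flat geometry," arXiv:2611.12182 (2026).

[10] D. Zhou, K. Yano, and M. Sugiyama, "Dual Riemannian Newton method on statistical manifolds," arXiv:2511.11318 (2025).

[11] T. Ważewski, "Sur l'évaluation du domaine d'existence des fonctions implicites réelles ou complexes," Ann. Soc. Polon. Math. **20** (1947) 81.

[12] G. De Marco, G. Gorni, and G. Zampieri, "Global inversion of functions: an introduction," NoDEA **1** (1994) 229; arXiv:1410.7902.
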